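# Opinion Dynamics on Cycles and Diluted Lattices: Contact, Channels and the Largest Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In the migration dynamics of Mai, Panageas and Vazirani, population mass flows along the edges of a graph from smaller types to bigger ones. We ask how big a type can become when all types start small. Our graph is the $d$-dimensional torus with $n$ types. Each type is independently present with probability $\rho$, with initial mass uniform in $[0,1/n]$. The influence functions have slopes between a positive constant and $1/8$, and there are no births or deaths.

On the cycle, for every $\rho$, a given type ends with mass at least $M/n$ with probability $e^{-\Theta(M^3)}$, for $C\le M\le cn$. With high probability the largest type has mass $\Theta((\log n)^{1/3})/n$. For $\rho$ below the site percolation threshold, the largest type has mass $(\log n)^{2/3+o(1)}/n$ when $d=2$, and $(\log n)^{1+o(1)}/n$ when $d\ge3$. For $d=2$ and every $\rho$, with high probability the types of mass at least $M/n$ hold total mass $O(M^{-1/2})$.

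## 1 Introduction

A political landscape is described both by how many parties it has and by how big they are. Mai, Panageas and Vazirani [1], following Kempe et al. [2], studied a model in which parties, or *types*, are the vertices of a graph, and people move from a type to its bigger neighbors. They proved that the dynamics converges, almost surely to an independent set. They also bounded the number of types when types are born and die.

Their results leave the sizes of the survivors undetermined. Since every migration favors the bigger party, one may expect a small initial advantage to snowball. On the complete graph it does, and the initial leader takes everything. Suppose instead that opinions lie on a circle, or on a grid with one axis per issue. *If all parties start small, how big does the biggest one become?*

A party can only recruit from its neighbors, and once it is much bigger than they are, it destroys them. To keep growing it needs chains of nearly tied parties that hand people on to it. Ties are unstable, so such chains are rare. We determine how rare they are.

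### 1.1 Our results and techniques

The graph is the torus $(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ types. In one step, the mass that moves from $v$ to a neighbor $u$ is $x_ux_vF_{uv}(x_u-x_v)$. The functions $F_{uv}=F_{vu}$ are odd and continuously differentiable. We assume throughout that
$$0<\alpha\le F'_{uv}\le 1/8 .$$

The initial masses are $x_u^{(0)}=w_u/n$ for independent *weights* $w_u$. Each weight is uniform on $[0,1]$ with probability $\rho\in(0,1]$, and is zero otherwise. The remaining population may be thought of as one isolated type, which we ignore. We use bounded weights because a uniform point of the simplex already has a coordinate of order $(\log n)/n$, which would hide the growth.

Let $X_u=n\lim_t x_u^{(t)}$ be the final size of $u$, and fix a type $o$. Positive constants $c,C$ may change from line to line. They depend only on $d,\alpha,\rho$, and on $\varepsilon$ where it appears.

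**Theorem 1.1 (Cycle).** *Let $d=1$ and $\rho\in(0,1]$. For $C\le M\le cn$,*
$$e^{-CM^3}\le\Pr(X_o\ge M)\le e^{-cM^3}.$$
*With probability tending to one, $\max_uX_u=\Theta((\log n)^{1/3})$.*

**Theorem 1.2 (Diluted lattices).** *Let $d\ge2$, and let $\rho$ be below the site percolation threshold $p_c$ of $\mathbb Z^d$. Put $\kappa=\max(1,3/d)$. For $\varepsilon>0$ and $C\le M\le n^{1-\varepsilon}$,*
$$\exp(-M^{\kappa+\varepsilon})\le\Pr(X_o\ge M)\le\exp(-cM^{\kappa}).$$
*With probability tending to one, $\max_uX_u=(\log n)^{1/\kappa+o(1)}$. The lower bounds hold for all $\rho<1$, and also for $\rho=1$ if $d=2$.*

For $\rho<p_c$, the largest connected set of present types has order $\log n$. So for $d\le2$ the dynamics keeps every type far below this trivial limit. For $d\ge3$ it reaches the limit, up to a factor $(\log n)^{o(1)}$.

**Theorem 1.3 (The plane at any density).** *Let $d=2$ and $\rho\in(0,1]$. With probability at least $1-e^{-n}$, at all times and for all $M\ge1$, the types of mass at least $M/n$ hold total mass at most $C/\sqrt M$. Moreover, both tail bounds of Theorem 1.2 hold for $Cn^{2/3}\le M\le n^{1-\varepsilon}$.*

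The upper bounds rest on the *total contact* $I=\sum_t\sum_{uv\in E}x_u^{(t)}x_v^{(t)}$. We prove that on $k$ types it is $O(k)$, with an exponential tail. We also prove a deterministic cube law: carrying mass over distance $R$ requires contact of order $R^3$. A type of size $M$ must recruit from distance $M^{1/d}$, which gives the exponent $3/d$.

For the lower bounds we run time backwards, so that the dynamics becomes a diffusion. Heuristically, letting a big type spread over a round region costs $M^{1+2/d}$ in the exponent. For $d\ge2$ this is not optimal. Nearly extinct types can serve as walls, and we use them to guide the mass through a nested family of thin channels.

### 1.2 Related work

The results of [1, 2] concern convergence, stability and the number of types. We know of no earlier bounds on the distribution of final sizes in these models. We use the observation of [2] that sums of ordered masses are monotone.

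The closest question was studied by Berenbrink, Götte, Hoefer and Koglin [3], for a stochastic voter model on an opinion graph with no bias towards bigger opinions. From a well-spread start, they bound the largest support by $O(\log n)$ on cycles, and polylogarithmically on bounded-degree graphs. Their model and ours are different, and neither set of results implies the other. Clustering processes in which a site hands all its resource to a richest neighbor appear in [4, 5].

Helmers, Niethammer and Velázquez [6] analyze a backward parabolic mass exchange model on $\mathbb Z$, in which vanished sites are removed. Eichenberg [7] builds special solutions of it by reversing time and inserting particles. Section 4 shares this idea. It additionally needs a geometry of channels and a lower bound on the probability of the solutions built. Its energy estimates follow the methods of Nash [8] and Davies [9]. Measuring volume in logarithmic coordinates is a known tool in game dynamics [10, 11].

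**Organization:** Section 2 collects basic properties of the dynamics. Section 3 proves the upper bounds and Section 4 the lower bounds. Standard facts are stated in the Appendix.

## 2 Preliminaries

**Notation:** We write $\sigma=1/n$, $D=2d$ and $\eta=\alpha/D$. We write $B_\ell$ for the ball of radius $\ell$ around $o$ in the graph distance of the torus. The *upper endpoint* of an edge is the endpoint with larger mass. The parameter $M$ is always assumed larger than a suitable constant.

### 2.1 Migration dynamics

We run the dynamics on induced subgraphs $H$ of the torus, with state space $\mathcal S=\{x\in\mathbb R_{\ge0}^H:\sum_ux_u\le1\}$. The update rule is
$$g(x)_u=x_u(1+r_u)=x_u+\sum_{v\sim u}c_{uv}(x_u-x_v),\qquad r_u=\sum_{v\sim u}x_vF_{uv}(x_u-x_v).$$
Here $c_{uv}=x_ux_vF_{uv}(x_u-x_v)/(x_u-x_v)$, extended by continuity, so $\alpha x_ux_v\le c_{uv}\le x_ux_v/8$. The *flow* on $e=uv$ is $f_e=c_e|x_u-x_v|$. The *contact* is $Q(x)=\sum_{uv}x_ux_v$, and we put $Q_u=x_u\sum_{v\sim u}x_v$.

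The Jacobian of $g$ is $J=J_0+\mathcal L$, where
$$J_0=\operatorname{diag}(1+r)+\operatorname{diag}(x)B,\qquad \mathcal L=\sum_{e=uv}x_ux_vF_e'(x_u-x_v)\,\mathbf b_e\mathbf b_e^{\top}.$$
Here $B$ is skew-symmetric, with $B_{uv}=F_{uv}(x_u-x_v)$ on edges, and $\mathbf b_e=\mathbf e_u-\mathbf e_v$. Summing columns gives
$$\|J_0+s\mathcal L-\mathrm{Id}\|_{1\to1}\le\tfrac18+\tfrac18+\tfrac1{16}=\tfrac5{16}\qquad(0\le s\le1).\tag{1}$$

If $\varphi$ is convex with subgradient $\varphi'$, and $\theta_u\ge0$, then convexity and summation by parts give
$$\sum_u\theta_u\big[\varphi(g(x)_u)-\varphi(x_u)\big]\ge\sum_{uv}c_{uv}(x_u-x_v)\big(\theta_u\varphi'(x_u)-\theta_v\varphi'(x_v)\big).\tag{2}$$

### 2.2 Definitions and basics

**Lemma 2.1 (One step).**

1. *We have $|r_u|\le\min(1,D\|x\|_\infty^2)/8$. The total mass is preserved, the largest mass does not decrease, and the smallest does not increase.*
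2. *The map $g$ is a homeomorphism of $\mathcal S$ that preserves supports.*
3. *Suppose $x_v^{(s)}\le h$ and $Dh^2k\le4$. Then $x_v^{(s)}$ plus all inflow to $v$ in the next $k$ steps is at most $2h$.*

*Proof.* Part 1 is immediate. By (1), $g$ is injective. It maps every face of each simplex $\{\sum_u x_u=s\}$ into itself, so it is onto by Fact A.1. For part 3, the inflow to $v$ in one step is at most $\sum_{w\sim v}x_vx_w(x_v-x_w)_+/8\le Dx_v^3/32$. Now use induction and $kD(2h)^3/32\le h$. ∎

**Definition 2.2.** A type $u$ is *locked* if $x_u>0$ and $x_v\le\eta x_u$ for all neighbors $v$.

Locked types are pairwise nonadjacent. A type that is not locked satisfies $x_u^2\le Q_u/\eta$.

**Lemma 2.3 (Locking).** *If $u\sim v$ and $x_v\le\eta x_u$, then $r_v\le-\alpha x_u^2/2$. If $u$ is locked at time $\tau$ with mass $m$, then it stays locked and has no outflow. In that case, for $v\sim u$ and $t'\ge t\ge\tau$,*
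$$x_v^{(t)}\le\eta m(1-\alpha m^2/2)^{t-\tau},\qquad 0\le x_u^{(t')}-x_u^{(t)}\le\tfrac m4(1-\alpha m^2/2)^{t-\tau}.$$

*Proof.* We have $r_v\le Dx_v^2/32-\alpha x_u(x_u-x_v)\le-\alpha x_u^2/2$. So a locked type does not shrink, and its neighbors decay at the stated rate. The flow from $v$ to $u$ is at most $x_u^2x_v/8\le(x_v^{(t)}-x_v^{(t+1)})/(4\alpha)$. Sum over time and over the at most $D$ neighbors. ∎

## 3 Contact and upper bounds

### 3.1 Volume expansion and total contact

In this subsection $H$ has $k$ vertices and all masses are positive. Our goal is the following estimate, which involves no time horizon.

**Theorem 3.1 (Linear total contact).** *If the weights on $H$ are independent and uniform on $[0,1]$, then $\mathbb E\,e^{\alpha I/2}\le e^{Ck}$.*

**Lemma 3.2 (Jacobian).** *Let $A$ be the Jacobian of $g$ in the coordinates $\log x_u$. Then $\det A\ge e^{\alpha Q(x)}$ and $\|A\|_2\le1+C\|x\|_\infty^2$.*

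*Proof.* We have $A_{uv}=J_{uv}x_v/(x_u(1+r_u))$. The entries of $A-\mathrm{Id}$ are $O(\|x\|_\infty^2)$, with at most $D+1$ nonzero entries in each row and column. This gives the norm bound.

Next, $\det A=\det J/\prod_u(1+r_u)$. Conjugating by $\operatorname{diag}(\sqrt x)$ turns $J_0$ into $\operatorname{diag}(1+r)$ plus a skew-symmetric matrix. Hence $\det J_0\ge\prod_u(1+r_u)$. By (1), $(J_0+s\mathcal L)^{-1}$ is within $1/2$ of the identity in the $\ell_1$ operator norm, so $\mathbf b_e^\top(J_0+s\mathcal L)^{-1}\mathbf b_e\ge1$. Therefore $\frac{d}{ds}\log\det(J_0+s\mathcal L)\ge\alpha Q(x)$. Integrate over $s\in[0,1]$. ∎

Fix $T$ and put $I_T=\sum_{t<T}Q(x^{(t)})$. Let $\tau_u$ be the first time at which $u$ is locked, and $m_u$ its mass at that time. Let $S=\{u:\tau_u\le T\}$.

**Lemma 3.3 (Late locking is costly).** $\sum_{u\in S}\sqrt{\tau_u}\,m_u\le C(k+I_T)$.

*Proof.* Types with $\tau_u\le1$ contribute at most $k$. Let $s<T$ be a power of two, and put $h=(Ds)^{-1/2}$. Choose an integer $s'\in(s/2,s]$ that minimizes $Q(x^{(s')})$.

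Call a type *light* if its mass at time $s'$ is at most $h$. By Lemma 2.1(3), up to time $2s$ a light type has mass at most $2h$ and total outflow at most $2h$.

Let $U$ be the set of types that are neither light nor locked at time $s'$. Only light neighbors can send mass into $U$. Hence
$$\sum_{U}x_u^{(2s)}\le\sum_Ux_u^{(s')}+2hD|U|\le\frac{1+2D}{h}\sum_U\big(x_u^{(s')}\big)^2\le C\sqrt s\,Q(x^{(s')}).$$

A type with $\tau_u\in(s,2s]$ is either light or in $U$. If it is light, then $\sqrt{\tau_u}\,m_u\le2$. If it is in $U$, then $m_u\le x_u^{(2s)}$. So the types of the second kind contribute at most $CsQ(x^{(s')})\le C\sum_{s/2<t\le s}Q(x^{(t)})$. Sum over $s$. ∎

*Proof of Theorem 3.1.* The logarithm of a dying mass drifts linearly to $-\infty$. We remove this drift by a shear. Put
$$r_v^*=-\sum_{u\in S,\ u\sim v}x_u^{(T)}F_{uv}(x_u^{(T)}),\qquad y_v=\log\frac{x_v^{(0)}}\sigma,\qquad z_v=\log\frac{x_v^{(T)}}{\sigma}-T\log(1+r_v^*).$$
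Then $|z_v-y_v|\le C\sum_{t<T}|r_v^{(t)}-r_v^*|$.

At each time, $r_v$ differs from $-\sum_{u\sim v}x_uF_{uv}(x_u)$ by at most $Q_v/8$. We compare this sum with $r_v^*$ term by term, using Lemma 2.3.

- A neighbor $u\notin S$ contributes an error of at most $CQ_u$ per step.
- A neighbor $u\in S$ contributes at most $C(Q_u+m_u^2)$ per step before time $\tau_u$.
- From time $\tau_u$ on, it contributes at most $Cm_u^2(1-\alpha m_u^2/2)^{t-\tau_u}$, which sums to at most $C$.

Thus
$$|z_v-y_v|\le C\sum_{u=v\text{ or }u\sim v}\Big(1+\sum_{t<T}Q_u^{(t)}+\tau_um_u^2\,\mathbf 1_{u\in S}\Big).$$
Lemma 3.3 now gives $\sum_v|z_v-y_v|^{1/2}\le C(k+I_T)$. By the arithmetic–geometric mean inequality,
$$\prod_v(1+|z_v-y_v|)^2\le\big(C(1+I_T/k)\big)^{4k}\le e^{Ck+\alpha I_T/2}.$$

The density of $y$ is $\prod_ve^{y_v}$ on $\{y\le0\}$. There we have $e^{y_v}\le C(1+|y_v|)^{-2}\le C(1+|z_v-y_v|)^2(1+|z_v|)^{-2}$. So the density is at most
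$$e^{Ck+\alpha I_T/2}\prod_v(1+|z_v|)^{-2}.$$

Fix an independent set $S_0$, and define $z$ using $S_0$ in place of $S$. The map $\log(x^{(T)}/\sigma)\mapsto z$ fixes the coordinates in $S_0$ and shifts the others by functions of these. It is therefore a bijection of determinant one. By Lemmas 2.1 and 3.2, $y\mapsto z$ is injective with Jacobian determinant at least $e^{\alpha I_T}$. Changing variables,
$$\mathbb E\big[e^{\alpha I_T/2}\mathbf 1_{S=S_0}\big]\le e^{Ck}\int\prod_v(1+|z_v|)^{-2}\,dz=e^{Ck}2^k.$$
Sum over the at most $2^k$ sets $S_0$ and let $T\to\infty$. ∎

Absent types exchange no mass. Conditioning on the set of present types therefore extends Theorem 3.1 to every $\rho$.

### 3.2 A big type needs much contact

Fix $T$. For a vertex set $U$, let $\Phi(U)$ and $I(U)$ be the flow and the contact on edges inside $U$, summed over $t<T$. The *boundary flow* of $U$ is the flow on edges with exactly one endpoint in $U$, summed over $t<T$.

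**Lemma 3.4 (Cube law).** *If the initial mass of $U$ plus its boundary flow is at most $V$, then $\Phi(U)\le CV(1+I(U))^{1/3}$.*

*Proof.* The mass of $U$ never exceeds $V$. Let $\Psi$ be convex on $\mathbb R_{\ge0}^U$, with $0\le\Psi(x)\le\sum_Ux_u$. Suppose that at each $x$ it has a subgradient $p\in[0,1]^U$ with $p_u\ge p_v$ whenever $x_u>x_v$. In one step, $\Psi$ increases by at least $\sum_{uv\subseteq U}f_{uv}|p_u-p_v|$ minus that step's boundary flow. Hence
$$\sum_{t<T}\sum_{uv\subseteq U}f_{uv}|p_u-p_v|\le2V.\tag{3}$$

Let $k=\lceil(1+I(U))^{1/3}\rceil$. First take $\Psi=\sum_j(1-\frac{j-1}k)_+\,x_{[j]}$, where $x_{[j]}$ is the $j$th largest mass in $U$. A type of mass above $V/k$ has rank less than $k$. So an edge that carries flow into such a type has $|p_u-p_v|\ge1/k$. By (3), these edges carry at most $2Vk$ in total.

Next take $\Psi=\sum_u\varphi(x_u)$, with $\varphi(0)=0$ and $\varphi'(x)=\min(kx/V,1)$. On the remaining pairs of an edge and a time, (3) gives $\sum c_{uv}(x_u-x_v)^2\le2V^2/k$. By Cauchy–Schwarz, their flow is at most $(I(U)/8)^{1/2}(2V^2/k)^{1/2}\le Vk$. ∎

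Taking $U=H$ shows that the total flow is finite whenever $I$ is. In particular, the limits $X_u$ exist almost surely.

**Lemma 3.5 (Price of a big type).** *Suppose $x^{(0)}\le\sigma$ on $H$ and $x_o^{(T)}\ge M\sigma$. Then there is $\ell\ge cM^{1/d}$ such that $I(B_\ell)\ge c\ell^3$, and $B_{3\ell}$ has mass at most $C\sigma\ell^d$ at time $T$.*

*Proof.* Balls are intersected with $H$. Let $R_0$ be the largest integer with $(2R_0+1)^d\le M/2$. Each of $B_0,\dots,B_{R_0-1}$ has boundary flow at least $M\sigma/2$, and their boundaries are disjoint. Hence $\Phi(B_{R_0})\ge\sigma R_0^{d+1}$.

Let $R\ge R_0$ be the largest integer with $\Phi(B_R)\ge\sigma R^{d+1}$. Then $\Phi(B_{7R})<\sigma(7R)^{d+1}$. So there are $\ell\in[R,2R)$ and $\ell'\in[6R,7R)$ whose balls have boundary flow at most $C\sigma R^d$. The ball $B_{\ell'}$ gives the bound on the mass. For $B_\ell$, Lemma 3.4 gives
$$\sigma R^{d+1}\le\Phi(B_\ell)\le C\sigma R^d(1+I(B_\ell))^{1/3}.$$
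Since $R$ is large, $I(B_\ell)\ge c\ell^3$. ∎

*Proof of the upper tail bound in Theorem 1.2.* Let $\mathcal C$ be the component of $o$ among the present types. If $X_o\ge M$, then $|\mathcal C|\ge M$. By Lemma 3.5, the total contact in $\mathcal C$ is also at least $K=cM^{3/d}$.

By Fact A.2, the first condition has probability at most $e^{-cM}$. Conditioning on $\mathcal C$ and using Theorem 3.1, the second has probability at most
$$\Pr(|\mathcal C|\ge\delta K)+e^{C\delta K-\alpha K/2}.$$
For a small constant $\delta$, this is at most $e^{-cK}$. ∎

*Proof of the upper bounds in Theorem 1.3.* Theorem 3.1 and Lemma 3.5 give $\Pr(X_o\ge M)\le\exp(Cn-cM^{3/2})$, which is the tail bound.

Also, $I\le Cn$ with probability at least $1-e^{-n}$. Assume this event and fix a time. Lemma 3.5 gives a ball around each type of mass at least $M\sigma$. Choosing greedily by decreasing radius, we find disjoint balls, of radii $\ell_i\ge c\sqrt M$, whose triples cover all these types. The total mass of these types is then at most
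$$C\sigma\sum_i\ell_i^2\le\frac{C\sigma}{\sqrt M}\sum_i\ell_i^3\le\frac{C\sigma I}{\sqrt M}\le\frac C{\sqrt M}.\qquad∎$$

### 3.3 Decay of influence on the cycle

When $\rho=1$ there are no absent types to cut the cycle, and we use locked types instead. Call $u$ a *wall* if $w_u\ge1/2$ and both its neighbors have weight at most $\eta/2$.

**Lemma 3.6 (Walls).** *Let $d=1$, and suppose $B_\ell$ is not the whole cycle. Let $x$ and $x'$ be the trajectories on $B_\ell$ and $B_{2\ell}$ with the same weights, and suppose both have total contact at most $K$. If there are $k\ge1$ walls on each side of $o$, at distances in $[1,\ell-1]$, then*
$$\sup_t\big|x_o^{(t)}-x_o'^{(t)}\big|\le\sigma e^{CK}C^k/k!\,.$$

*Proof.* Walls are locked from time $0$ in both trajectories. By Lemma 2.3, their masses stay in $[\sigma/2,5\sigma/4]$. The contact on an edge at a wall is at most $\pi_t=\sigma^2(1-\alpha\sigma^2/8)^t$, and $\sum_t\pi_t\le C$.

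Let $\delta=x-x'$. Label an edge $uv$ so that $x'_u\ge x'_v$, and put $F^*=F_{uv}(x'_u-x'_v)\in[0,x_u'/8]$. The two signed flows from $v$ to $u$ differ by
$$x_ux_v\big(F_{uv}(x_u-x_v)-F^*\big)+F^*(x_u\delta_v+x'_v\delta_u)=x_uF^*\delta_v+O\big((x_ux_v+x'_ux'_v)(|\delta_u|+|\delta_v|)\big).$$
The main term moves a fraction $x_uF^*\ge0$ of $\delta_v$ from $v$ to $u$. The fractions leaving any one vertex sum to less than one, and none leaves a wall.

Number the walls on each side from the outside in. Let $Z_j$ be the sum of $|\delta_v|$ over the vertices strictly between the two $j$th walls, and put $Z_0\equiv\sigma$. The main terms cannot increase $Z_j$. Therefore, with $\bar Q_t=Q(x^{(t)})+Q(x'^{(t)})$,
$$Z_j^{(t+1)}\le(1+C\bar Q_t)Z_j^{(t)}+C\pi_tZ_{j-1}^{(t)},\qquad Z_j^{(0)}=0\qquad(1\le j\le k).$$
Iterating,
$$Z_k^{(t)}\le\sigma e^{CK}\sum_{t_1<\dots<t_k}\prod_{i}C\pi_{t_i}\le\sigma e^{CK}C^k/k!\,.\qquad∎$$

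*Proof of the upper tail bound in Theorem 1.1.* By Theorem 3.1 there is a constant $C_1$ such that, for every $\ell\geq1$, the trajectory on $B_\ell$ has total contact at most $C_1\ell$ with probability at least $1-e^{-\ell}$.

Let $\ell_0=\lfloor c_1M^3\rfloor$. By Lemma 3.5, we can choose $c_1$ so small that contact at most $C_1\ell_0$ keeps the mass of $o$ below $(M-1)\sigma$ at all times. Put $\ell_j=2^j\ell_0$, stopping when $B_{\ell_j}$ is the whole cycle.

Vertices spaced three apart are walls independently, each with probability at least $c$. So with probability at least $1-e^{-c\ell_0}$, both of the following hold:

- Every trajectory on $B_{\ell_j}$ has total contact at most $C_1\ell_j$.
- Every $B_{\ell_j}$ except the last has at least $c\ell_j$ walls on each side of $o$, as in Lemma 3.6.

The factorial in Lemma 3.6 then dominates, and consecutive trajectories differ at $o$ by at most $\sigma e^{-\ell_j}$. These errors sum to less than $\sigma$, so $X_o<M$. ∎

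## 4 Channels and lower bounds

### 4.1 From plans to probabilities

Let $H=\{0,\dots,R\}^d$ be a box with corner $o=0$, where $R+3\le L$. Let $\partial H$ be its outer vertex boundary.

A *plan* consists of a horizon $T$, times $T_v\in[0,T]$ and targets $h_v>0$ for $v\in H$, with $T_o=T$ and $h_o=2M\sigma$. A trajectory on $H$ *follows the plan* if $x_v^{(T_v)}\in[h_v,2h_v]$ for all $v$. Put $N_t=|\{v:T_v>t\}|$.

**Lemma 4.1 (Probability of a plan).** *Let $\Lambda\ge1$. Suppose that every vector in $\prod_v[h_v,2h_v]$ equals $(x_v^{(T_v)})_v$ for some trajectory of total mass less than one. Suppose also that every trajectory following the plan satisfies*
$$\mu\sigma\le x^{(0)}\le\sigma,\qquad\max_{v\ne o}x_v^{(T)}\le\sigma,\qquad\sum_{t<T}\big(\|x^{(t)}\|_\infty^2+\sigma^2\big)\le\Lambda,\qquad\sum_{t<T}N_t\|x^{(t)}\|_\infty^2\le K.$$
*Then there is an event, determined by the weights in $H\cup\partial H$, which implies $X_o\ge M$ on the torus and has probability at least*
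$$(\rho\mu/2)^{|H|}\,e^{-CK}\,\max(1-\rho,e^{-C\Lambda})^{|\partial H|}.$$

*Proof.* Consider the map $\Gamma:\log x^{(0)}\mapsto(\log x_v^{(T_v)})_v$. Row $v$ of its Jacobian is $\mathbf e_v^\top A_{T_v-1}\cdots A_0$, where $A_t$ is the matrix of Lemma 3.2 at $x^{(t)}$.

Build these rows by decreasing $t$. At each $t$, multiply the $N_t$ rows already present by $A_t$, and then append the unit rows with $T_v=t$. The multiplication scales the volume spanned by the rows by at most $\|A_t\|_2^{N_t}$. Appending a unit row does not increase this volume. Hence $|\det\Gamma'|\le e^{CK}$ on trajectories following the plan.

The images of these trajectories fill a cube of side $\log2$. By the area formula, their starting points have logarithmic volume at least $2^{-|H|}e^{-CK}$. On this set the law of $\log x^{(0)}$ has density at least $(\rho\mu)^{|H|}$.

Now require also that all weights in $\partial H$ are at most $s=e^{-C_1\Lambda}$, for a large constant $C_1$. Each satisfies this independently with probability at least $\max(1-\rho,s)$. Since $\sigma^2T\le\Lambda$, Lemma 2.1(3) keeps the masses in $\partial H$ below $2s\sigma$ until time $T$, whatever happens outside.

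Let $\delta_t$ be the largest difference on $H$ between the trajectory on the torus and the trajectory $x$ on $H$. As long as $\delta_t\le\sigma$,
$$\delta_{t+1}\le\delta_t+C\big(\|x^{(t)}\|_\infty^2+\sigma^2\big)(\delta_t+2s\sigma).$$
By induction, $\delta_t+2s\sigma\le2s\sigma e^{C\Lambda}\le\sigma$ for $t\le T$. At time $T$ the type $o$ thus has mass at least $(2M-1)\sigma$, and its neighbors have at most $2\sigma$. So $o$ is locked, and $X_o\ge M$. ∎

For the rest of this section **time runs backwards**. A *step* takes $x^{(t+1)}$ to the *new state* $x^{(t)}$. The largest mass is then nonincreasing, and the smallest is nondecreasing. Inequality (2) bounds from below the drop of $\sum_u\theta_u\varphi(x_u)$ in a step, with the right side evaluated at the new state.

### 4.2 A single channel

*Proof of the lower tail bound in Theorem 1.1.* Take $R=\lceil16M\rceil$, all $T_v=T$, and $h_v=\sigma/8$ for $v\ne o$. All targets are attained, by Lemma 2.1(2).

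Consider a trajectory following the plan. All its masses are at least $\sigma/8$. Put $\xi_u=(x_u-\sigma/4)_+$ and $\mathcal E=\sum_u\xi_u^2$. By (2), $\sum_u\xi_u\le4M\sigma$ at all times.

Suppose a new state has maximum $m>\sigma$. Fewer than $16M\sigma/m$ types have mass above $m/2$. So there is a path with at most $16M\sigma/m$ edges from a maximal type to a nearest type $v$ of mass at most $m/2$. Apply (2) to $\mathcal E$, and keep only the edges of this path.

- If $x_v<m/4$, the last edge has $c_e\ge c\sigma m$. It makes $\mathcal E$ drop by at least $c\sigma m^3$.
- Otherwise every edge of the path has $c_e\ge cm^2$. By Cauchy–Schwarz, $\mathcal E$ drops by at least $cm^5/(M\sigma)$.

In both cases, $m^2$ is at most $C\big(\frac1{\sigma m}+\frac{M\sigma}{m^3}\big)$ times the drop.

The steps with $m\in(2^i\sigma,2^{i+1}\sigma]$ are consecutive, and they begin with $\mathcal E\le C2^iM\sigma^2$. So the sum of $m^2$ over these steps is at most $C(M+M^2/4^i)$. Summing over $0\le i\le\log_2(4M)$, the sum of $m^2$ over all steps with $m>\sigma$ is at most $CM^2$.

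Hence $T=\lceil C'M^2/\sigma^2\rceil$, with $C'$ large, guarantees $x^{(0)}\le\sigma$. Lemma 4.1 applies with $\mu=1/8$, $\Lambda=CM^2$ and $K=CM^3$. ∎

### 4.3 A network of channels

Let $d\ge2$ and $M\le n^{1-\varepsilon}$. Put
$$\nu=\lceil2/\varepsilon\rceil,\qquad\omega=\log M,\qquad\chi=\omega^{5d+1}.$$
Let $\lambda$ be the least integer such that $R=\lambda^\nu$ satisfies $R^d\ge4M\chi^{\nu+1}$. Then $|H|=M^{1+o(1)}$, and $R+3\le L$.

For $0\le j\le\nu$, let $b_j=\lambda^{\nu-j}$. Let $H_j$ consist of the points of $H$ with at least $d-1$ coordinates divisible by $b_j$. This is a grid of lines with mesh $b_j$. We have $H_0\subset\dots\subset H_\nu=H$ and $|H_j|=\Theta(R^d/b_j^{d-1})$. Define
$$m_{-1}=4M\sigma,\qquad m_0=\frac{\chi m_{-1}}R,\qquad m_j=\frac{\chi m_{j-1}}{\lambda^{d-1}}\quad(1\le j\le\nu).$$
These numbers decrease, and $m_\nu\in[\sigma/2,\sigma]$. Put $\gamma_0=R$, and $\gamma_j=b_{j-1}$ for $j\ge1$.

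**The plan.** Backward time is divided into *stages* $j=0,\dots,\nu$. Stage $j$ has one *round* for each *level* $m\in\{m_{j-1},m_{j-1}/2,m_{j-1}/4,\dots\}$ with $m>m_j$, in this order. The round of level $m$ has $\lceil\gamma_j^2\omega^8/m^2\rceil$ steps. Thus the squared levels, summed over the steps of stage $j$, total at most $C\gamma_j^2\omega^9$. The total number of steps is $T\le M^2/\sigma^2$.

If $j$ is the first index with $v\in H_j$, let $T_v$ be the time at which stage $j$ begins. All $v\ne o$ have target $h=\sigma/M^3$.

Since $Dh^2T\le1$, Lemma 2.1(3) gives the following for any trajectory following the plan:
$$\text{during stage }j,\qquad x_v\ge h/2\ \text{ for }v\in H_j,\qquad x_v\le4h\ \text{ for }v\notin H_j.\tag{4}$$
Likewise $x_v^{(T)}\le4h$ for $v\ne o$. So the total mass is at most $5M\sigma$.

**Lemma 4.2 (Existence).** *Every vector in $\prod_v[h_v,2h_v]$ is attained by a trajectory of total mass less than one.*

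*Proof.* Fix $x_o^{(T)}$ as prescribed, and let each other $x_v^{(T)}$ range over $[he^{-T},8h]$. By Lemma 2.1(2), these values determine the trajectory continuously. If $x_v^{(T)}=he^{-T}$, then $x_v^{(T_v)}\le h$, because $|r_v|\le1/8$. If $x_v^{(T)}=8h$, then $x_v^{(T_v)}>2h$ by Lemma 2.1(3). Apply the Poincaré–Miranda theorem (Fact A.3). ∎

Now fix a trajectory following the plan. In a round of level $m$ in stage $j$, the set $\{u:x_u>m/4\}$ lies in $H_j$, by (4). Call a state *thin* if every subset $U$ of this set satisfies $|U|\le C_0\gamma_j|\partial_jU|$. Here $\partial_jU$ is the edge boundary of $U$ within $H_j$, and $C_0$ is a large constant depending on $d$.

**Lemma 4.3 (Thinness).** *Suppose that each round, up to and including the current one, began with largest mass at most its level. Then all states of the current round are thin.*

*Proof.* Write $\gamma=\gamma_j$, and tile $H$ by closed cubes of side $\gamma$. Each edge lies in at most $2^d$ cubes. By Fact A.4, it suffices to show that the types of mass above $m_j/4$ fill at most half of $H_j$ in each cube.

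In stage $0$ there is a single cube. The number of such types is at most $20M\sigma/m_0=5R/\chi$, which is small enough.

Let $j\ge1$, and fix a cube with a corner $q$. Put
$$\ell=\gamma\omega^5,\qquad\beta=1+1/\omega,\qquad\theta_u=e^{-\operatorname{dist}(u,q)/\ell},\qquad W=\sum_u\theta_ux_u^\beta .$$
Consider an edge with $x_v=(1-s)x_u$, where $0\le s\le1$. Then $x_v^{\beta-1}\le(1-s/\omega)x_u^{\beta-1}$ and $\theta_v\le(1+2/\ell)\theta_u$. So
$$(x_u-x_v)\big(\theta_ux_u^{\beta-1}-\theta_vx_v^{\beta-1}\big)\ge\theta_ux_u^\beta\Big(\frac{s^2}\omega-\frac{2s}\ell\Big)\ge-\theta_ux_u^\beta\,\frac{\omega}{\ell^2}.$$
By (2), a step at level $m$ multiplies $W$ by at most $1+Cm^2\omega/\ell^2$. Up to the end of the current round, the stage therefore multiplies $W$ by at most $\exp(C\gamma^2\omega^{10}/\ell^2)\le C$.

When the stage begins, masses are at most $m_{j-1}$ on $H_{j-1}$, which has mesh $\gamma$, and at most $4h$ elsewhere. So throughout the current round,
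$$W\le Cm_{j-1}^\beta\,\ell^d/\gamma^{d-1}=Cm_{j-1}^\beta\,\gamma\,\omega^{5d}.$$
On the cube we have $\theta\ge c$. Also $(m_{j-1}/m_j)^{1/\omega}\le C$. Hence the number of types in the cube with mass above $m_j/4$ is at most
$$C(m_{j-1}/m_j)\,\gamma\,\omega^{5d}=C\gamma\lambda^{d-1}/\omega .$$
The cube contains at least $c\gamma\lambda^{d-1}$ points of $H_j$, which proves the lemma. ∎

**Lemma 4.4 (Halving).** *Suppose a round of level $m$ begins with largest mass at most $m$, and all its states are thin. Then it ends with largest mass at most $m/2$.*

*Proof.* Let $\gamma=\gamma_j$ and $P=\lceil3\omega\rceil$, and put $\mathcal E=\sum_{u\in H}x_u^P$. By (2), $\mathcal E$ is nonincreasing. We have $2|H|\le2^P$, and $Dm^2\le1/P$ because $m\le4n^{-\varepsilon}$.

If $\mathcal E\le2|H|(m/4)^P$ at some point, then the largest mass is at most $m/2$ from then on. So assume that this never happens during the round.

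For an edge $e=uv$ with upper endpoint $u$, put $G_e=x_u^{P-2}(x_u-x_v)^2$. By (2), each step lowers $\mathcal E$ by at least $\sum_ec_eG_e$.

Let $\Delta=\lceil C_1\omega/m^2\rceil$ for a large constant $C_1$. Consider a block of $2\Delta$ steps, in which $\mathcal E$ drops by $\mathcal D$. Among its first $\Delta$ new states, choose one with $\sum_ec_eG_e\le\mathcal D/\Delta$. In this state, call an edge of $H_j$ *relevant* if its upper endpoint has mass above $m/4$. We claim that
$$\sum_{e\text{ relevant}}G_e\le C\omega^3\mathcal D.\tag{5}$$

A relevant edge whose lower endpoint has mass at least $\eta m/32$ has $c_e\ge cm^2$. Such edges contribute at most $C\mathcal D/(\Delta m^2)\le C\mathcal D$.

Consider any other relevant edge $uv$, and let $a=x_u>m/4$ in the chosen state. Then $G_{uv}\le a^P$. Let $\mathcal D_u$ be the sum of $c_eG_e$ over the edges at $u$ and the next $\Delta$ steps. Since $\sum_u\mathcal D_u\le2\mathcal D$, it is enough to prove $a^P\le C\omega^3\mathcal D_u$.

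*Case 1: the mass of $u$ falls below $a(1-1/P)$ within these steps.* Up to and including the first such step, it is at least $a(1-1/P)^2$. So $x_u^{P-2}\ge ca^{P-2}$ during that time. The flows on the edges with upper endpoint $u$ must add up to at least $a/P$ in that time. Cauchy–Schwarz gives
$$(a/P)^2\le C\Delta m^2\cdot a^{2-P}\mathcal D_u,$$
which is the required bound.

*Case 2: the mass of $u$ stays at least $a(1-1/P)\ge m/8$.* By Lemma 2.3, each step whose new state has $x_v\le\eta m/8$ multiplies $x_v$ by at least $1+cm^2$. By (4), $x_v$ starts at $h/2\ge m/(8M^4)$ or more. If $C_1$ is large, it therefore exceeds $\eta m/8$ within $\Delta$ steps.

It started below $\eta m/32$, and each step multiplies it by at most $1+Cm^2$. So it spends at least $c/m^2$ steps in $[\eta m/16,\eta m/8]$. In each of these steps, $c_{uv}G_{uv}\ge cm^2a^P$. Thus $a^P\le C\mathcal D_u$, and (5) is proved.

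In the chosen state, put $\zeta_u=(x_u^P-(m/4)^P)_+$. By assumption, $\sum_u\zeta_u\ge\mathcal E/2$. Apply thinness to the level sets of $\zeta$, and then Cauchy–Schwarz:
$$\frac{\mathcal E}2\le C\gamma\sum_{uv\subseteq H_j}|\zeta_u-\zeta_v|\le C\gamma P\sum_{uv\text{ relevant}}x_u^{P-1}(x_u-x_v)\le C\gamma P\,\mathcal E^{1/2}\Big(\sum_{e\text{ relevant}}G_e\Big)^{1/2}.$$
By (5), $\mathcal E\le C\gamma^2\omega^5\mathcal D$. Each block therefore divides $\mathcal E$ by at least $1+c/(\gamma^2\omega^5)$.

Initially $\mathcal E\le|H|m^P$. After $C\gamma^2\omega^6$ blocks it is below $|H|(m/4)^P$. These blocks take at most $C\gamma^2\omega^7/m^2$ steps, which is less than the length of the round. This is a contradiction. ∎

*Proof of the lower tail bounds in Theorems 1.2 and 1.3.* The first round begins with largest mass at most $4M\sigma=m_{-1}$. By Lemmas 4.3 and 4.4 and induction, every round begins with largest mass at most its level, and $x^{(0)}\le m_\nu\le\sigma$.

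By (4) and Lemma 4.2, we may apply Lemma 4.1 with $\mu=M^{-3}/2$, $\Lambda=CR^2\omega^9$ and
$$K=C\omega^9\sum_{j=0}^\nu|H_j|\gamma_j^2\le C\omega^9\Big(R^3+\lambda^2R^d\sum_{j=1}^\nu b_j^{3-d}\Big)\le C\omega^9\lambda^2R^{\max(3,d)}.$$
This is at most $M^{\kappa+\varepsilon/2+o(1)}$.

The factor $(\rho\mu/2)^{|H|}$ is at least $\exp(-M^{1+o(1)})$. If $\rho<1$, the boundary factor is at least $\exp(-CR^{d-1})$. If $d=2$, it is at least $\exp(-CR\Lambda)=\exp(-M^{3/2+o(1)})$ for every $\rho$. In either case the product is at least $\exp(-M^{\kappa+\varepsilon})$. ∎

### 4.4 The largest type

*End of the proofs of Theorems 1.1 and 1.2.* Put $\kappa=3$ when $d=1$. The upper tail bounds and a union bound give $\max_uX_u\le C(\log n)^{1/\kappa}$ with probability tending to one.

For the lower bound, take $M=c(\log n)^{1/3}$ if $d=1$, and $M=(\log n)^{1/(\kappa+2\varepsilon)}$ if $d\ge2$. The event of Lemma 4.1 then has probability at least $n^{-1/2}$, and depends only on a box of polylogarithmic size. The torus contains $n^{1-o(1)}$ disjoint such boxes, whose events are independent. With probability tending to one, at least one of them occurs. Since $\varepsilon>0$ is arbitrary, the theorems follow. ∎

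## 5 Conclusion

We determined the order of the largest type on the cycle, and its exponent on subcritically diluted lattices. Both are governed by the cubic price of a channel. Several questions remain.

- **Dense lattices:** For $d\ge2$ and $\rho\ge p_c$, we do not prove a polylogarithmic upper bound on $\max_uX_u$. In the plane, Theorem 1.3 gives only $O(n^{2/3})$. Is $(\log n)^{2/3+o(1)}$ still the answer?
- **Logarithmic corrections:** For $d=3$, every stage of our construction has roughly the same cost. Is the exponent of the tail of order $M\log M$ there?
- **Other influence functions:** Our proofs need $F'$ bounded below. What replaces the cube law for $F(z)=z^3/24$?

## A Appendix

**Fact A.1.** *A continuous map of a simplex to itself that sends every face into itself is onto.*

This is a standard consequence of Brouwer's theorem.

**Fact A.2 (Subcritical clusters).** *For site percolation on the torus with $\rho<p_c$, the cluster of a given vertex has at least $k$ vertices with probability at most $e^{-ck}$.*

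For $\mathbb Z^d$ see [12]. The cluster size on the torus is stochastically dominated by that on $\mathbb Z^d$, by the lifting argument of [13].

**Fact A.3 (Poincaré–Miranda [14]).** *Let $f:\prod_i[a_i,a_i']\to\mathbb R^k$ be continuous. If $f_i\le0$ on $\{x_i=a_i\}$ and $f_i\ge0$ on $\{x_i=a_i'\}$ for every $i$, then $f$ has a zero.*

**Fact A.4 (Isoperimetry of a grid of lines).** *Let $b$ divide $\gamma$. Let $Y$ be the graph on the points of $\{0,\dots,\gamma\}^d$ with at least $d-1$ coordinates divisible by $b$. Every $U\subseteq Y$ with $|U|\le|Y|/2$ satisfies $|U|\le C\gamma|\partial U|$, where $\partial U$ is the edge boundary in $Y$.*

*Proof.* Call a point a *node* if all its coordinates are divisible by $b$. Let $f=\mathbf 1_U$, and let $\bar f$ be its mean over the nodes. The nodes form a box grid of side $\gamma/b$. Joining pairs of nodes by coordinate paths gives $\sum_{\text{nodes}}|f-\bar f|\le C(\gamma/b)|\partial U|$.

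Every other point lies on a segment of length $b$ between two nodes. The value of $f$ there differs from its value at an end of the segment by at most the number of boundary edges on that segment. Hence $\sum_Y|f-\bar f|\le C\gamma|\partial U|$. The left side equals $|U|(1-\bar f)+|Y\setminus U|\bar f$, which is at least $|U|$. ∎
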